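# Combinatorial Multi-armed Bandits: Optimal Trade-offs Between Regret and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies combinatorial semi-bandits with $m$ independent base arms, super-arms of size at most $K$, and a Lipschitz reward available only through an optimization oracle and black-box evaluations. It gives matching upper and lower bounds on the regret attainable in $T$ rounds with $N$ queries in total. For rewards that are monotone in the arm means, the optimal regret at gap $\Delta$ is
$$\Theta\Big(\frac{K\log m}{\log N}\cdot\frac{m\log T}{\Delta}\Big)$$
for large $m$ and a wide range of budgets. The same algorithm attains the regret order of combinatorial Thompson sampling, without its exponential additive term, using $\tilde O(m+\sqrt T)$ queries and **any** approximation oracle. For general Lipschitz rewards, the minimax regret is
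$$\tilde\Theta\Big(\sqrt{mKT}+(mK)^{1/3}\,T^{2/3}\,N^{-2/(3K)}\Big)$$
for budgets between roughly $m$ and $\binom{m-K}{K}$. Thus $2^K$ calls to an exact oracle are essentially no better than one. Unless $\mathsf{NP}=\mathsf{RP}$, the $T^{2/3}$ barrier persists for explicit rewards that can be optimized in polynomial time.

## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly chooses a set of base arms, called a super-arm. Under semi-bandit feedback, it sees the outcome of every arm in that set. There are too many super-arms to list, so algorithms delegate the choice to an oracle that optimizes the reward at a given vector of arm means.

**Optimism versus posterior sampling.** The CUCB algorithm works with any approximation oracle when the reward is monotone in the means. Its regret is $O(mK\Delta^{-1}\log T)$ [2, 3, 4]. For independent arms, ESCB replaces the factor $K$ by a power of $\log K$, but it must solve a harder optimization problem than the oracle does [5, 6].

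Combinatorial Thompson sampling (CTS) obtains the leading term $O(m\Delta^{-1}\log K\log T)$ with the ordinary oracle, and it needs no monotonicity [7, 8]. However, CTS calls the oracle in every round, its regret has an additive term exponential in $K$, and an approximate oracle can make its regret linear.

**Oracle complexity.** Mukherjee et al. [1] ask whether the regret of CTS can be kept with much less oracle access. They propose replacing the oracle by $O(\log m)$ pooled evaluations per round. This relies on a separability assumption, under which the best super-arm consists of the $K$ best single arms. Without such structure, the underlying question is: *what regret can be achieved with $N$ queries?*

**Contributions.** We answer this question with no separability assumption and no knowledge of the gaps. The upper bounds hold for every approximation oracle, and the lower bounds hold even for an exact one.

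1. **Monotone rewards.** With about $m^a$ queries, the coefficient of $m\Delta^{-1}\log T$ is $O(K/a+\log K)$ (Theorem 1). For $m\ge4K^2$ it is also $\Omega(K/a)$ (Theorem 2). Hence the factor $K$ of CUCB is unavoidable with $m^{O(1)}$ queries, even for independent arms. With $\tilde O(m+\sqrt T)$ queries, all three drawbacks of CTS disappear (Corollary 1).
2. **General rewards.** We determine the minimax regret, up to logarithmic factors, jointly in $m$, $K$, $T$ and $N$ (Theorem 3). In the model used to analyze CTS, no learner with subexponentially many queries has $\sqrt T$ regret.
3. **Explicit rewards.** The last barrier is computational as well. A polynomial-time offline problem need not yield a polynomial-time learner with regret exponent below $2/3$ (Theorem 4).

**Related works.** The closest work on oracle budgets is by Kim, Vojnović and Oh [9]. They obtain $\tilde O(\sqrt{mKT})$ regret from $O(m\log\log T)$ calls for linear and monotone rewards. Their bounds are gap-free, so they do not see the trade-off in Theorems 1 and 2.

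For linear rewards, ESCB-level regret can be reached efficiently by budgeted optimization [10], or by a variant of CTS with an exact oracle [11]. Perrault [12] extends CTS to approximation oracles that decompose into exactly solved subproblems. Liu et al. [13] remove the factor $K$ for a class of nonlinear rewards by optimizing the reward plus a nonlinear bonus. To our knowledge, Corollary 1 is the first bound of the CTS order for all monotone Lipschitz rewards and all approximation oracles. Oracle lower bounds are known in adversarial online learning [14, 15], and computational–statistical gaps are known in reinforcement learning [16].

Several of our tools are borrowed. Replacing a confidence region by finitely many query points goes back to [17], and our rounding is in the spirit of Maurey's empirical method. Ensembles appear in [18] and rare updates in [19, 9]. The counting argument in Appendix B follows [4, 7]. The term $\sqrt{mKT}$ is the familiar semi-bandit lower bound [20, 3], which we reprove for our reward class.

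## 2 Combinatorial Bandits

**Setting.** Arm $i\in[m]$ produces outcomes in $[0,1]$ with unknown mean $\mu_i$. Outcomes are independent across arms and rounds. In round $t\le T$, the learner plays $\mathcal S(t)\in\mathcal I$, where $\mathcal I$ is a family of sets of size at most $K$. Its feedback consists of the outcomes of the arms in $\mathcal S(t)$, and its mean reward is $r(\mathcal S(t);\boldsymbol\mu)$. The horizon is known and $m,T\ge2$.

The function $r$ is unknown. A **query** is one of two operations at a point $\boldsymbol\theta\in[0,1]^m$ chosen by the learner:

- an evaluation of $r(\mathcal S;\boldsymbol\theta)$ for a chosen $\mathcal S\in\mathcal I$;
- a call to $\mathrm{Oracle}(\boldsymbol\theta)$, which returns $\mathcal S\in\mathcal I$ with $r(\mathcal S;\boldsymbol\theta)\ge\alpha\max_{\mathcal S'}r(\mathcal S';\boldsymbol\theta)$.

Here $\alpha\in(0,1]$, and the oracle is exact when $\alpha=1$. With $r^\star=\max_{\mathcal S}r(\mathcal S;\boldsymbol\mu)$, define
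$$\Delta(\mathcal S)=\big(\alpha r^\star-r(\mathcal S;\boldsymbol\mu)\big)_+,\qquad \mathfrak R(T)=\sum_{t=1}^T\mathbb E\,\Delta(\mathcal S(t)).$$
Let $\Delta_i$ be the smallest positive gap of a super-arm containing $i$, or $\infty$ if there is none. Let $\Delta_{\min}=\min_i\Delta_i$. Throughout, $J=\lfloor\log_2T\rfloor+1$, other logarithms are natural, and $c,C>0$ are universal constants.

**Assumptions.** The first assumption is always in force. A general Lipschitz constant is handled by rescaling $r$.

**Assumption 1 (Lipschitz and bounded).** The reward takes values in $[0,M]$ for a known $M$, and
$$|r(\mathcal S;\boldsymbol\theta)-r(\mathcal S;\boldsymbol\theta')|\le\|\boldsymbol\theta_{\mathcal S}-\boldsymbol\theta'_{\mathcal S}\|_1 .$$

The second is used only where we speak of *monotone* rewards.

**Assumption 2 (Monotone in the means).** If $\boldsymbol\theta\le\boldsymbol\theta'$ coordinatewise, then $r(\mathcal S;\boldsymbol\theta)\le r(\mathcal S;\boldsymbol\theta')$.

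An instance $(r,\boldsymbol\mu)$ is **standard** if the arms are Bernoulli, $M=1$, $\mathcal I$ consists of all $K$-subsets, and the oracle is exact with ties broken in a fixed order. All our lower bounds use standard instances. They are unaffected by allowing evaluations on other pools, as in [1], since one can set $r=0$ on smaller sets and $r=1$ on larger ones.

## 3 Algorithm: Lazy Ensemble Search

Lazy Ensemble Search (LES) keeps an ensemble of parameter vectors, one of which is nearly optimistic. It visits the members in turn. It plays a member's super-arm only while that member promises more than the best value certified so far.

### 3.1 Estimator

Let $T_i$ be the current number of observations of arm $i$. Let $n_i$ be the largest power of two not exceeding $T_i$, with $n_i=0$ if $T_i=0$. Let $\hat\mu_i$ be the mean of the first $n_i$ observations. Each $n_i$ changes at most $J$ times.

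### 3.2 Ensemble-based Arm Selection

An **ensemble** consists of vectors $\boldsymbol\theta^1,\dots,\boldsymbol\theta^P\in[0,1]^m$ and a width $w(\mathcal S)\in[0,\infty]$ with $w(\emptyset)=0$. These change only when some $n_i$ changes. A run is **$\eta$-valid** if there is a fixed member $p^\star$ such that, at all times,

- **(V1)** $\|\boldsymbol\theta^p_{\mathcal S}-\boldsymbol\mu_{\mathcal S}\|_1\le w(\mathcal S)$ for every $p$ and $\mathcal S$;
- **(V2)** $\max_{\mathcal S}r(\mathcal S;\boldsymbol\theta^{p^\star})\ge r^\star-\eta$.

**Algorithm 1 (LES).** Stop whenever the horizon is reached.

1. Set $v=0$. The initial incumbent $\hat{\mathcal S}$ is the first answer of the oracle.
2. For each phase $j=1,\dots,J$, set $\varepsilon_j=M2^{-j}$. For each member $p=1,\dots,P$, repeat:
   - (a) Query $\mathcal S=\mathrm{Oracle}(\boldsymbol\theta^p)$ and $u=r(\mathcal S;\boldsymbol\theta^p)$.
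   - (b) If $u-w(\mathcal S)>v$, set $v=u-w(\mathcal S)$ and $\hat{\mathcal S}=\mathcal S$.
   - (c) If $u\le v+\varepsilon_j$, move to the next member.
   - (d) Otherwise, play $\mathcal S$ until some $n_i$ changes.
3. Play $\hat{\mathcal S}$ in all remaining rounds.

**Pooled ensemble.** This ensemble is for monotone rewards. Independent arms are unlikely to be badly underestimated all at once, so it suffices to guess a small pool of arms that need extra optimism. Fix $a\in[K]$ and put
$$L=2\log T+2,\qquad \sigma=\log(2mJ)+L/a.$$
The members are the vectors $p\in\mathbb Z_{\ge0}^m$ with $\sum_ip_i=a$, so $P\le m^a$. Define
$$b_i^p=\sqrt{\frac{\sigma+p_iL/a}{2n_i}},\qquad \theta_i^p=\min\{1,\hat\mu_i+b_i^p\},\qquad w(\mathcal S)=\sum_{i\in\mathcal S}\sqrt{\frac{2\sigma}{n_i}}+\sqrt{\sum_{i\in\mathcal S}\frac{2L}{n_i}}.\tag{1}$$
If $n_i=0$, set $\theta_i^p=1$, and set $w(\mathcal S)=\infty$ for every $\mathcal S\ni i$.

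**Sampled ensemble.** This ensemble is for general rewards when $\mathcal I$ consists of all $K$-subsets. Its parameters are $Q\ge1$ and a power of two $n_0$. Put $\ell=\frac12\log(2mJT)$ and $\rho=\sqrt{\ell/n_0}$.

Before starting LES, cover $[m]$ by $\lceil m/K\rceil$ super-arms and play each $n_0$ times. Let $\bar\mu_i$ be the mean of the first $n_0$ observations of arm $i$. Draw $P=\lceil Q\log T\rceil$ independent points $\boldsymbol\phi^p$ uniformly from $\prod_i[\bar\mu_i-\rho,\bar\mu_i+\rho]$. At every later time, $\theta_i^p$ is the point nearest to $\phi_i^p$ in
$$\Big[\hat\mu_i-\sqrt{\ell/n_i},\ \hat\mu_i+\sqrt{\ell/n_i}\Big]\cap[0,1],\tag{2}$$
and $w(\mathcal S)=2\sum_{i\in\mathcal S}\sqrt{\ell/n_i}$.

## 4 Main Results: Efficiency and Regret

**Efficiency.** The search costs each member only logarithmically many queries, plus a shared overhead.

**Lemma 1.** *LES makes at most $2(P+m+1)J$ queries. In an $\eta$-valid run, every super-arm played in step 2 satisfies $\Delta(\mathcal S)\le2w(\mathcal S)+\eta$. The super-arm played in step 3 satisfies $\Delta(\hat{\mathcal S})\le\eta+M/T$.*

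**Monotone rewards.** The pool size $a$ controls the trade-off.

**Theorem 1 (Achievable regret).** *Let $r$ be monotone, let $a\in[K]$, and put*
$$\Gamma=\Big(\frac Ka+\log 2K\Big)\log T+K\log(2mJ).$$
*For every approximation oracle, LES with the pooled ensemble makes at most $6m^aJ$ queries and satisfies*
$$\mathfrak R(T)\le C\min\Big\{\sum_{i=1}^m\frac{\Gamma}{\Delta_i},\ \sqrt{m\Gamma T}\Big\}+(m+2)M.$$

Take $a$ to be the integer in $[K]$ nearest to $\lfloor\log T/(2\log m)\rfloor$. Then $m^a\le\max\{m,\sqrt T\}$ and $(K/a)\log T\le\log T+4K\log m$, which gives the following.

**Corollary 1.** *For every monotone reward and every approximation oracle, $O((m+\sqrt T)\log T)$ queries suffice for*
$$\mathfrak R(T)\le C\sum_{i=1}^m\frac{\log(2K)\log T+K\log(2mJ)}{\Delta_i}+(m+2)M.$$

The coefficient of $\log T$ has the order established for CTS, and nothing in the bound is exponential in $K$. The next theorem shows that the factor $K/a$ cannot be improved. Its $T^{3/4}$ condition only excludes learners tailored to particular instances.

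**Theorem 2 (Lower bound).** *Let $m\ge2K$, $a\in[K]$, $0<\Delta\le1/16$ and $T\ge(8K/\Delta)^8$. Suppose a learner has regret at most $T^{3/4}$ on every standard monotone instance. If $a<K$, suppose also that it makes at most $\frac14(m/K-1)^a$ queries. Then, on some standard monotone instance with $\Delta_{\min}=\Delta$,*
$$\mathfrak R(T)\ge\frac Ka\cdot\frac{(m-K)\log T}{768\,\Delta}.$$

*Proof overview.* A hidden super-arm becomes the best one if $a$ particular arms are slightly better than they appear. A query that raises many arms is answered by a decoy. A query that raises few arms almost surely misses one of the $a$. The learner must therefore rule out the hidden super-arm by sampling. See Appendix C.

**Corollary 2.** *Let $m\ge4K^2$, $\Delta\le1/16$, $(6mJ)^2\le N\le T$ and $(m/\Delta)^C\le T\le2^m$. Put $\kappa=K\log m/\log N$. Consider learners that make at most $N$ queries and meet the $T^{3/4}$ condition of Theorem 2. Their optimal worst-case regret over standard monotone instances with $\Delta_{\min}\ge\Delta$ lies between*
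$$c\,(\kappa+1)\frac{m\log T}{\Delta}\qquad\text{and}\qquad C\,(\kappa+\log2K)\frac{m\log T}{\Delta}.$$
*The two bounds have the same order whenever $N\le m^{K/\log2K}$.*

*Proof.* For the upper bound, use Theorem 1 with $a=\min\{K,\lfloor\log N/(2\log m)\rfloor\}$. Then $6m^aJ\le N$ and $K/a\le1+4\kappa$. Since $N\le T\le2^m$, we also have $K\log(2mJ)\le C\kappa\log T$. The gap-free bound gives the $T^{3/4}$ condition.

For the lower bound, use $m/K-1\ge\sqrt m$ and Theorem 2 with $a=\min\{K,\lceil2\log(4N)/\log m\rceil\}$. ∎

**General rewards.** Without monotonicity, the budget changes the power of $T$.

**Theorem 3 (Minimax regret).** *Let $m\ge4K$ and $T\ge mK$. Let $M=1$, let $\mathcal I$ consist of all $K$-subsets, and put*
$$\Phi=\sqrt{mKT}+(mK)^{1/3}\,T^{2/3}\,N^{-2/(3K)}.$$

*(a) If $N\ge4(m+J+2)J$, then LES with a suitable sampled ensemble makes at most $N$ queries. It satisfies $\mathfrak R(T)\le C\Phi\log^2T$ for every reward and every approximation oracle.*

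*(b) If $1\le N\le\frac18\binom{m-K}{K}$, then every learner making at most $N$ queries has $\mathfrak R(T)\ge c\Phi$ on some standard instance.*

*Proof overview.* For (b), the best super-arm has a narrow peak at the true means, and the oracle returns it only when a query lands in the peak. Until then, every informative play has constant regret. Multiplying the number of queries by $2^K$ saves only a factor of two in the required estimation accuracy. The sampled ensemble achieves this rate of exchange. See Appendix D.

The theorem has three consequences within the range of (b).

- Playing the warm-up with $Q=1$ and committing to $\mathrm{Oracle}(\bar{\boldsymbol\mu})$ gives regret $\tilde O((mK)^{1/3}T^{2/3})$ with one query. Up to logarithmic factors, $2^K$ queries do no better.
- Regret $A\sqrt{mKT}$ requires $N\ge\big(cT/(A^6mK)\big)^{K/4}$.
- When the second term of $\Phi$ dominates, the hard instances force regret of order $mKN^{-2/K}\Delta_{\min}^{-2}$. Taking $K\ge\log T$ shows that no learner with one query per round has a bound of the form $\mathrm{poly}(m)\log T/\Delta_{\min}$. So Corollary 1 fails without monotonicity.

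**Explicit rewards.** The barrier remains when the learner is handed a description of $r$.

**Theorem 4 (Computational hardness).** *There is a family of rewards $r_{\psi,\varepsilon}$, indexed by a Boolean formula $\psi$ and a rational $\varepsilon$, which satisfy Assumption 1 with $M=1$ and have these properties.*

*(a) Evaluation and exact optimization take polynomial time.*

*(b) Suppose a learner is given $(\psi,\varepsilon)$ and runs in time polynomial in $T$ and in the length of this input. Suppose its regret is at most $\mathrm{poly}(|\psi|)\,T^{2/3-\gamma}$ for all Bernoulli means, for some fixed $\gamma>0$. Then $\mathsf{NP}=\mathsf{RP}$.*

## Conclusions

We have characterized how regret depends on the number of oracle queries. For monotone rewards, the budget determines the coefficient of $\log T$, and an approximation oracle suffices for the regret order of CTS. For general Lipschitz rewards, the budget determines the power of $T$, and $\sqrt T$ regret needs exponentially many queries even with an exact oracle.

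Some gaps remain. Corollary 2 leaves a factor of up to $\log K$ when $N>m^{K/\log2K}$, and Theorem 3 leaves logarithmic factors. Our budgets count total queries rather than queries per round. The hard rewards are nonlinear, and the lower bounds make no claim about linear rewards or the separable class of [1].

## Appendix

We regard the successive observations of each arm as an independent sequence drawn in advance. We use three standard facts about relative entropy [21].

- For $0\le\delta\le1/4$, we have $\mathrm{KL}\big(\mathrm{Bern}(\frac12)\,\|\,\mathrm{Bern}(\frac12+\delta)\big)\le3\delta^2$.
- If two instances have the same reward function and oracle, the divergence between their transcripts is the sum of the arm divergences, weighted by the expected observation counts under the first instance.
- For every event $E$, we have $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2$.

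### A Proof of Lemma 1

Each execution of step 2(a) makes two queries. It is followed by a move to the next member, by a change of some $n_i$, or by the end of the horizon. These happen at most $PJ$ times, $mJ$ times and once, respectively. This gives the query bound.

Consider an $\eta$-valid run. By (V1) and Assumption 1, each queried pair satisfies $r(\mathcal S;\boldsymbol\mu)\ge u-w(\mathcal S)$. Hence $r(\hat{\mathcal S};\boldsymbol\mu)\ge v$ throughout.

By (V2), every query of member $p^\star$ has $u\ge\alpha r^\star-\eta$. Since $v$ never decreases, step 2(c) shows that after phase $j$,
$$v\ge\alpha r^\star-\eta-\varepsilon_j.\tag{3}$$
This also holds for $j=0$ with $\varepsilon_0=M$. Taking $j=J$ proves the claim about step 3.

Suppose $\mathcal S$ is played in phase $j$. Then $u>v+\varepsilon_j$, and step 2(b) gives $v\ge u-w(\mathcal S)$. Thus $w(\mathcal S)>\varepsilon_j$. Applying (3) to phase $j-1$,
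$$r(\mathcal S;\boldsymbol\mu)>v+\varepsilon_j-w(\mathcal S)\ge\alpha r^\star-\eta-\varepsilon_j-w(\mathcal S)\ge\alpha r^\star-\eta-2w(\mathcal S).\qquad∎$$

### B Proof of Theorem 1

The query bound follows from Lemma 1 and $P\le m^a$.

**Validity.** Let $\hat\mu_{i,n}$ be the mean of the first $n$ observations of arm $i$. Define
$$Y_i=\Big(\max_n 2n(\hat\mu_{i,n}-\mu_i)^2-\log(2mJ)\Big)_+,$$
where $n$ ranges over the $J$ powers of two up to $T$. Hoeffding's inequality gives $\mathbb P(Y_i>y)\le e^{-y}/m$ for $y\ge0$. Integrating, $\mathbb Ee^{Y_i/2}\le1+1/m$. The $Y_i$ are independent, so
$$\mathbb P\Big(\sum_iY_i>L\Big)\le e^{1-L/2}=1/T.$$

Suppose $\sum_iY_i\le L$. The integers $\lfloor aY_i/L\rfloor$ sum to at most $a$, so some member $p^\star$ dominates them coordinatewise. Then $Y_i\le(1+p_i^\star)L/a$, and hence $|\hat\mu_i-\mu_i|\le b_i^{p^\star}$ whenever $n_i\ge1$. It follows that $\boldsymbol\theta^{p^\star}\ge\boldsymbol\mu$ at all times. Monotonicity gives (V2) with $\eta=0$.

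For any member $p$, the Cauchy–Schwarz inequality and $\sum_ip_i=a$ give
$$\sum_{i\in\mathcal S}b_i^p\le\sum_{i\in\mathcal S}\sqrt{\frac{\sigma}{2n_i}}+\sum_{i\in\mathcal S}\sqrt{\frac{p_i}{a}\cdot\frac{L}{2n_i}}\le\frac{w(\mathcal S)}2.$$
Since $|\theta_i^p-\mu_i|\le b_i^p+b_i^{p^\star}$, (V1) holds as well.

Invalid runs contribute at most $M$ to the regret, and so does step 3. At most $m$ rounds involve an unobserved arm. Together these account for $(m+2)M$.

**Counting.** Consider any other round of a valid run, with super-arm $\mathcal S$ and gap $g>0$. Let $T_i\ge1$ be the counts before that round. Lemma 1, equation (1) and $n_i\ge T_i/2$ imply that at least one of the following holds:
$$g\le8\sum_{i\in\mathcal S}\sqrt{\sigma/T_i},\qquad\qquad g^2\le64L\sum_{i\in\mathcal S}1/T_i.\tag{4}$$
Fix numbers $d_i>0$, and suppose $g\ge d_i$ for all $i\in\mathcal S$. Define the nonincreasing functions
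$$f_i(x)=16\sqrt{\frac\sigma x}\ \mathbf 1\Big\{x\le\frac{256\sigma K^2}{d_i^2}\Big\},\qquad h_i(x)=128\min\Big\{\sqrt{\frac Lx},\frac L{d_ix}\Big\}\mathbf 1\Big\{x\le\frac{128KL}{d_i^2}\Big\}.$$

In the first case of (4), doubling the inequality and subtracting $g$ gives
$$g\le\sum_{i\in\mathcal S}\Big(16\sqrt{\sigma/T_i}-g/K\Big)\le\sum_{i\in\mathcal S}f_i(T_i).$$

In the second case, suppose first that some $i\in\mathcal S$ has $T_i\le L/g^2$. Then $d_i\le g\le\sqrt{L/T_i}$, so $g\le h_i(T_i)$. Otherwise $g\ge\max\{d_i,\sqrt{L/T_i}\}$ for every $i\in\mathcal S$, and
$$g\le\sum_{i\in\mathcal S}\Big(\frac{128L}{gT_i}-\frac gK\Big)\le\sum_{i\in\mathcal S}h_i(T_i).$$

Each pair $(i,T_i)$ occurs in at most one round. The total gap of the rounds considered is therefore at most
$$\sum_i\int_0^\infty(f_i+h_i)\,dx=\sum_i\frac{512\sigma K+128L\,(2+\log128K)}{d_i}\le C\sum_i\frac\Gamma{d_i}.$$

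Taking $d_i=\Delta_i$ proves the gap-dependent bound. For the gap-free bound, take $d_i=d=\sqrt{m\Gamma/T}$, and charge at most $dT$ to the rounds with $g<d$. ∎

### C Proof of Theorem 2

**Base instance.** Fix a $K$-set $\mathcal S_0$. Put $V=[m]\setminus\mathcal S_0$, $m'=m-K$ and $\delta=4\Delta/K$. All means equal $1/2$, and
$$r_0(\mathcal S_0;\boldsymbol\theta)=\tfrac12,\qquad r_0(\mathcal S;\boldsymbol\theta)=\min\Big\{1,\ \tfrac12-\Delta+\sum_{i\in\mathcal S\cap V}(\theta_i-\tfrac12)_+\Big\}\quad(\mathcal S\ne\mathcal S_0).$$
Every super-arm other than $\mathcal S_0$ has gap $\Delta$. Write $\mathbb P_0$ for the law of the run and $R_0$ for its regret.

**Alternatives.** Choose a uniform $K$-set $H\subseteq V$ and a uniform $a$-set $A\subseteq H$. Let $\boldsymbol\mu'$ equal $\frac12+\delta$ on $A$ and $\frac12$ elsewhere.

If $a=K$, let $r_1=r_0$. If $a<K$, obtain $r_1$ from $r_0$ by changing only the reward of $H$:
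$$r_1(H;\boldsymbol\theta)=\max\{r_0(H;\boldsymbol\theta),\beta(\boldsymbol\theta)\},\qquad\beta(\boldsymbol\theta)=\frac12+\frac\delta4-\sum_{i\in A}\Big(\frac12+\delta-\theta_i\Big)_+.$$
Both rewards satisfy Assumptions 1 and 2. In either case $r_1(H;\boldsymbol\mu')\ge\frac12+\Delta/K$. So $\mathcal S_0$ has gap at least $\Delta/K$ in the instance $(r_1,\boldsymbol\mu')$.

**Queries rarely reveal the change.** Call a query *revealing* if its answers under $r_0$ and $r_1$ differ. There are none when $a=K$, so let $a<K$.

An evaluation is revealing only if it concerns $H$. For a fixed evaluation, this has probability at most $\binom{m'}K^{-1}\le(K/m')^a$.

For an oracle call at $\boldsymbol\theta$, let $U=\{i\in V:\theta_i\ge\frac12+\frac\delta2\}$.

- If $A\not\subseteq U$, then $\beta(\boldsymbol\theta)<\frac12=r_0(\mathcal S_0;\boldsymbol\theta)$.
- If $|U|\ge K$, any $K$-subset of $U$ has $r_0$-value at least $\frac12+\Delta$. This exceeds $\beta(\boldsymbol\theta)$, since $K\ge2$.

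In both cases $r_0$ and $r_1$ have the same maximizers at $\boldsymbol\theta$. A revealing call therefore has $|U|<K$ and $A\subseteq U$. For a fixed call, this has probability at most $(K/m')^a$.

The base run is independent of $(H,A)$. By a union bound, it contains a revealing query with probability at most $1/4$.

**Change of measure.** For fixed $(H,A)$, let $E$ be the event that no query is revealing and $\mathcal S_0$ is played at least $T/2$ times. Under $\mathbb P_0$, Markov's inequality shows that the second condition fails with probability at most $2/(\Delta T^{1/4})\le1/4$. So the average of $\mathbb P_0(E)$ over $(H,A)$ is at least $1/2$.

Let $\mathbb P'$ be the law of the run on $(r_0,\boldsymbol\mu')$. This run agrees with the run on $(r_1,\boldsymbol\mu')$ until the first revealing query, so $E$ has the same probability in both. On $E$, the latter run has total gap at least $\Delta T/(2K)$. Therefore
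$$\mathbb P'(E)\le\frac{2K}{\Delta T^{1/4}}\le\frac{T^{-1/8}}4.$$
With $T_i$ denoting the final counts,
$$3\delta^2\sum_{i\in A}\mathbb E_0T_i\ \ge\ \mathrm{KL}(\mathbb P_0\|\mathbb P')\ \ge\ \mathbb P_0(E)\log(4T^{1/8})-\log2.$$
Average over $(H,A)$ and use $\sum_{i\in V}\mathbb E_0T_i\le KR_0/\Delta$. This gives
$$3\delta^2\cdot\frac a{m'}\cdot\frac{KR_0}\Delta\ge\frac{\log T}{16}.$$
Substituting $\delta=4\Delta/K$ completes the proof. ∎

### D Proof of Theorem 3

**Upper bound.** Take $Q=N/(4J^2)\ge1$. Then $P\le QJ+1$, so Lemma 1 bounds the number of queries by $N$. Put
$$x=\big(K^2\sqrt\ell\,TQ^{-1/K}/m\big)^{2/3},$$
and let $n_0$ be the least power of two that is at least $\max\{1,x\}$. The warm-up costs at most $(2m/K)(1+2x)$. We may assume that it ends before the horizon.

By Hoeffding's inequality, with probability at least $1-1/T$ we have $|\hat\mu_{i,n}-\mu_i|\le\sqrt{\ell/n}$ for every arm and every power of two $n\le T$. On this event the intervals (2) contain the true means. Hence (V1) holds, and $|\theta_i^p-\mu_i|\le|\phi_i^p-\mu_i|$.

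Put $s=2\rho Q^{-1/K}$ and fix an optimal super-arm. Each $\boldsymbol\phi^p$ lies within $s$ of $\boldsymbol\mu$ in all $K$ of its coordinates with probability at least $(s/2\rho)^K=1/Q$. Some member does so with probability at least $1-1/T$. The run is then $\eta$-valid with $\eta=Ks$, and $\eta T\le2(m/K)x$.

Since $n_i\ge T_i/2$ and the final counts sum to at most $KT$, the widths of the super-arms played in step 2 sum to at most $4\sqrt{2\ell mKT}$. Lemma 1 now gives
$$\mathfrak R(T)\le6(mK\ell)^{1/3}T^{2/3}Q^{-2/(3K)}+8\sqrt{2\ell mKT}+2m/K+3.$$
Both $\ell$ and $J$ are $O(\log T)$, which proves (a).

**Lower bound: first term.** Use the fixed reward
$$r(\mathcal S;\boldsymbol\theta)=\min\Big\{1,\sum_{i\in\mathcal S}(\theta_i-\tfrac12)_+\Big\},$$
so that queries carry no information about the means. Form $K$ disjoint groups of $g=\lfloor m/K\rfloor\ge4$ arms, and put $\delta=\sqrt{g/(48T)}$. Then $K\delta\le1/4$.

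Independently in each group, with probability $1/2$, mark one uniformly chosen arm. Marked arms have mean $\frac12+\delta$ and all others have mean $\frac12$. The gap of a super-arm is $\delta$ times the number of marked arms it omits.

Let $u_j$ be the expected average count of the arms in group $j$, given that the group has no mark. Then $\sum_ju_j\le2KT/g$. By the inequalities of Pinsker and Jensen, the expected count of the marked arm in group $j$, given that there is one, is at most $u_j+T\sqrt{3\delta^2u_j/2}$. The average of this quantity over $j$ is at most
$$2T/g+T\sqrt{3\delta^2T/g}\le3T/4.$$
The expected regret is therefore at least $\delta KT/8\ge c\sqrt{mKT}$.

**Lower bound: second term.** Put $R=(mK)^{1/3}T^{2/3}N^{-2/(3K)}$. We may assume $R\ge\sqrt{mKT}$, so that $mK\le R\le T$. Set
$$\varepsilon=\frac R{800\,T},\qquad\tau=\lfloor R/2\rfloor.$$

Take $\mathcal S_0$, $V$ and $m'$ as in Appendix C. Draw the means independently from $\mathrm{Beta}(2,2)$, and independently draw a uniform $K$-set $H\subseteq V$. Define
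$$r(\mathcal S_0;\boldsymbol\theta)=\tfrac12,\qquad r(H;\boldsymbol\theta)=\big(\tfrac12+\varepsilon-\|\boldsymbol\theta_H-\boldsymbol\mu_H\|_1\big)_+,$$
and let all other rewards be zero. Each pair $(r,\boldsymbol\mu)$ is a standard instance. The gap of $\mathcal S_0$ is $\varepsilon$, and every super-arm other than $\mathcal S_0$ and $H$ has gap above $1/2$.

In the *null run*, queries are answered as if the reward of $H$ were also zero. Stop this run after its $\tau$-th play of a super-arm other than $\mathcal S_0$, or at the horizon. The null run and $\boldsymbol\mu$ are jointly independent of $H$. The true run agrees with the null run until the learner evaluates $H$ or makes a *hit*, meaning an oracle call with $\|\boldsymbol\theta_H-\boldsymbol\mu_H\|_1\le\varepsilon$.

*The posterior is spread out.* Let $\mathcal F$ be the history of the null run, including the learner's random seed. Given $\mathcal F$, the means are independent with log-concave Beta laws. If $\nu_i$ is the posterior mean of $\mu_i$, its posterior variance is $\nu_i(1-\nu_i)/(T_i+5)$.

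A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [22, Lemma 5.5(a)]. With Jensen's inequality, this bounds the maximum $D_i$ of the posterior density:
$$D_i^2\le(T_i+5)W_i,\qquad W_i=\mathbb E\Big[\frac1{\mu_i(1-\mu_i)}\,\Big|\,\mathcal F\Big].$$

The average $\overline W$ of the $W_i$ over $V$ is a nonnegative martingale with mean $6$. It exceeds $48$ at some time with probability at most $1/8$. Whenever $\overline W\le48$, the Cauchy–Schwarz inequality bounds the average $\overline D$ of the $D_i$ over $V$:
$$\overline D\le\sqrt{48\,(K\tau/m'+5)}\le17\sqrt{KR/m}.$$
Here we used $m'\ge m/2$ and $KR/m\ge1$.

*Hits are rare.* The $\ell_1$-ball of radius $\varepsilon$ in $\mathbb R^K$ has volume $(2\varepsilon)^K/K!$. Maclaurin's inequality gives $\mathbb E_H\prod_{i\in H}D_i\le\overline D^{\,K}$. So a call made while $\overline W\le48$ is a hit with conditional probability at most
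$$\Big(\frac{2e\varepsilon\overline D}{K}\Big)^K\le\Big(\frac{34e}{800}\cdot\frac{R^{3/2}}{T\sqrt{mK}}\Big)^K=\Big(\frac{34e}{800}\Big)^K\frac1N\le\frac1{8N}.$$
The stopped null run therefore contains a hit with probability at most $1/8+1/8$.

*Conclusion.* The stopped null run evaluates $H$ with probability at most $N/\binom{m'}K\le1/8$. It plays $H$ at most $\tau/8$ times in expectation, and hence more than $\tau/2$ times with probability at most $1/4$.

With probability at least $3/8$, there is no hit, no evaluation of $H$, and at most $\tau/2$ plays of $H$. The true run then agrees with the stopped null run, and there are two cases.

- If it makes $\tau$ plays other than $\mathcal S_0$, its total gap is at least $\tau/4\ge R/16$.
- Otherwise it plays $\mathcal S_0$ at least $T/2$ times, and its total gap is at least $\varepsilon T/2=R/1600$.

Averaging over the prior, some instance has regret at least $cR$. Together with the first term, this proves (b). ∎

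### E Proof of Theorem 4

**The family.** Let $\psi$ have $d$ variables, and let $0<\varepsilon\le1/16$. There are $d$ *code arms*, numbered $1,\dots,d$, and $2d$ *marker arms* $(i,0),(i,1)$. Take $K=2d$ and let $\mathcal I$ consist of all $K$-subsets.

Let $\mathcal S_0$ be the set of marker arms, and give it reward $1/2$. For $x\in\{0,1\}^d$, let $\mathcal S_x$ consist of all code arms and the markers $(i,x_i)$. If $x$ satisfies $\psi$, set
$$r(\mathcal S_x;\boldsymbol\theta)=\Big(\tfrac12+\varepsilon-\sum_{i=1}^d\big|\theta_i-\tfrac12-4\varepsilon x_i\big|\Big)_+.$$
All other rewards are zero.

Evaluation clearly takes polynomial time. A set $\mathcal S_x$ can reach the value $1/2$ only if $x_i=\mathbf 1\{\theta_i>\frac12+2\varepsilon\}$ for all $i$. An exact oracle therefore compares this one candidate with $\mathcal S_0$. This proves (a).

**The reduction.** Take $T=b^3$ and $\varepsilon=1/b$ for an integer $b\ge16$. The assumed regret bound is $R=\mathrm{poly}(|\psi|)\,b^{2-3\gamma}$. Put $\tau=\lfloor8R\rfloor+1$, and choose $b$ polynomial in $|\psi|$ and large enough that $\tau\le b^2/(384d)$.

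Suppose $x$ satisfies $\psi$. Give code arm $i$ the mean $\frac12+4\varepsilon x_i$, and give each marker arm the mean $\frac12$. By Markov's inequality, the total gap is at most $4R$ with probability at least $3/4$.

On this event, one of the first $\tau$ plays other than $\mathcal S_0$ is a set $\mathcal S_y$ with $y$ satisfying $\psi$. If not, either $\tau$ plays each cost at least $1/2$, or $\mathcal S_0$ is played at least $T/2$ times at a total cost of at least $b^2/2$. Both totals exceed $4R$.

Now simulate the learner with every mean equal to $1/2$, and stop after $\tau$ plays other than $\mathcal S_0$. The stopped run uses at most $\tau$ observations of each code arm. Its divergence from the stopped run above is at most
$$3(4\varepsilon)^2d\tau\le1/8,$$
so the two are within $1/4$ in total variation. The simulation therefore finds a satisfying assignment with probability at least $1/2$. It runs in polynomial time and does not use $x$. Hence satisfiability is in $\mathsf{RP}$. ∎
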